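# Dimension-Free Approximation of the Wasserstein F-test under a Gaussian Null

Claude

*Autonomous unpublished manuscript*

## Summary

The Wasserstein F-test of Auddy, Cai & Li (2024) asks whether individual-specific covariance matrices of $d$ genes depend on $p$ covariates. Its null distribution was approximated by a mixture of $\chi^2$ variables, with a stated relative error of order $(d/N)^{1/2}$ in the quantiles, where $N$ is the total number of cells. We study this approximation for Gaussian cells with a common covariance matrix, with $p$ fixed, after correcting the normalization of the statistic. If the sample is not split and the mixture is built from the pooled sample eigenvalues, the Kolmogorov error has a bound free of both the dimension and the covariance matrix. The bound is $O(1/N)$ when the cell counts are comparable and the covariates have bounded kurtosis, even if $d$ exceeds $N$. For the original construction, which splits the sample in half and uses population eigenvalues, the error under the same conditions is $O(d/N)$. Examples show that neither order can be improved.

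*Some key words:* Berry–Esseen bound; Common principal components; Fréchet regression; Haar measure; Sample splitting.

## 1. Introduction

Population-scale single-cell studies record many cells from each donor, so every donor contributes an estimated covariance matrix of gene expression. To relate these matrices to age or other traits, one needs a test whose calibration accounts for their estimation error. This is hardest for large gene sets and rare cell types, where genes may outnumber the cells of the whole cohort.

Building on Fréchet regression (Petersen & Müller, 2019; Petersen et al., 2021), Auddy et al. (2024) proposed a Wasserstein F-statistic for covariance matrices with shared eigenvectors. They estimate the eigenvectors from one half of the cells and the individual eigenvalues from the other. Their main result, Theorem 2, brackets the null distribution function at $x$ by that of a $\chi^2$ mixture at $x\{1\pm C(d/N)^{1/2}\}$. The mixture involves the unknown population eigenvalues. For the identity covariance matrix and equal cell counts, the largest width of the bracket is of order $\min(1,dN^{-1/2})$, so it determines the level only when $d^2\ll N$.

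Xu & Li (2025) removed the assumption of shared eigenvectors and allowed random covariance matrices under the null. Their limit theory is for fixed $d$, and it neither contains nor is contained in ours. Song et al. (2026) developed tests for Fréchet regression with general responses. In high dimensions, Zhang et al. (2022) and Shu & Zhu (2026) studied Gaussian quadratic reference laws for two-sample statistics built from covariance entries, rather than from estimated eigenvectors. Errors of order $1/N$ for quadratic forms have a long history, from Esseen (1945) to Götze & Zaitsev (2014), but that theory concerns sums of independent vectors.

This paper strengthens the theorem of Auddy et al. (2024) in two ways. The rates quoted here are for a Gaussian null, fixed $p$, comparable cell counts and bounded covariate kurtosis; the theorems cover all designs. First, we remove the condition on the dimension. Without splitting, the mixture based on sample eigenvalues has Kolmogorov error $O(1/N)$ for every $d$. Second, for the split statistic we prove an error bound of $O(d/N)$ and show that it is attained. Both results use corrected normalizing constants, which Remark 3 shows to be necessary.

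Eigenvectors computed from a pooled covariance matrix preserve the rotational symmetry of a Gaussian sample. Läuter et al. (1998) used this to construct exact tests from a few principal component scores. We start from the same observation, but must treat a nonlinear statistic of up to $N$ dependent scores. We do so by combining spherical harmonics with a correlation inequality of Barthe et al. (2011).

## 2. The Wasserstein F-statistic with Estimated Covariance Matrices

### 2.1. *Model and test statistics*

We observe independent vectors
$$Y_{ij}\sim N_d(0,\Sigma_i)\qquad(j=1,\ldots,m_i;\ i=1,\ldots,n),$$
where $m_i\ge1$ and $N=\sum_im_i$. Unknown individual means can be removed by replacing $m_i+1$ cells with $m_i$ orthonormal contrasts. The null hypothesis is
$$H_0:\Sigma_1=\cdots=\Sigma_n=\Sigma_0,$$
where $\Sigma_0\neq0$ is an arbitrary positive semidefinite matrix.

The covariates $X_i\in\mathbb R^p$ are fixed, and $\widehat\Sigma_X=n^{-1}\sum_i(X_i-\bar X)(X_i-\bar X)^\top$ is invertible. Put
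$$v_i=n^{-1/2}\widehat\Sigma_X^{-1/2}(X_i-\bar X),\qquad b_i=\mathbb E\chi_{m_i}=\frac{2^{1/2}\Gamma\{(m_i+1)/2\}}{\Gamma(m_i/2)},\qquad \tau_i=\frac{m_i}{b_i^2}-1 .$$
Write $|\cdot|$ for the Euclidean norm. For an orthonormal basis $U=(u_1,\ldots,u_d)$, define
$$F(U)=\sum_{k=1}^d\Bigg|\sum_{i=1}^n\frac{v_i}{b_i}\Big\{\sum_{j=1}^{m_i}(u_k^\top Y_{ij})^2\Big\}^{1/2}\Bigg|^2. \tag{1}$$

We consider two choices of basis.

1. The *pooled statistic* is $\widehat F=F(\widehat U)$, where $\widehat U$ is an eigenbasis of $S=N^{-1}\sum_{i,j}Y_{ij}Y_{ij}^\top$.
2. The *split statistic* is $\widehat F'=F(\widehat U')$, where $\widehat U'$ is an eigenbasis of the corresponding matrix $S'$ from $N'$ further independent cells. Under $H_0$ these cells are also $N_d(0,\Sigma_0)$.

Each eigenbasis may be any measurable function of its matrix. The statistic $\widehat F_*$ of Auddy et al. (2024, Proposition 1) is $\widehat F'$ with $m_i^{1/2}$ in place of $b_i$. The divisor $b_i$ makes the estimated standard deviation in a fixed direction unbiased. For equal cell counts, the two statistics differ only by a constant factor.

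### 2.2. *Reference distribution*

Let $\Omega=\sum_i\tau_iv_iv_i^\top$ have eigenvalues $\omega_1\ge\cdots\ge\omega_p>0$. For a positive semidefinite matrix $A$ with eigenvalues $\lambda_k(A)$, let
$$G_A(x)=\mathbb P\Big\{\sum_{k}\sum_{s=1}^p\lambda_k(A)\,\omega_s\,(\chi_1^2)_{ks}\le x\Big\},$$
where the $\chi_1^2$ variables are independent. The design enters our bounds through
$$\Delta=\sum_{i=1}^n\frac{\ell_i^2}{m_i},\qquad \ell_i=\tau_iv_i^\top\Omega^{-1}v_i .$$
The weighted leverages $\ell_i$ lie in $[0,1]$ and sum to $p$, so $p^2/N\le\Delta\le p/\min_im_i$.

Let $\kappa_X=n\sum_i|v_i|^4$ be the sample kurtosis of the covariates. If the $m_i$ are equal, then $\Delta=\kappa_X/N$. More generally, if $\max_im_i\le K\min_im_i$, Lemma 1 in the Appendix gives $\ell_i\le2K|v_i|^2$, and hence
$$\Delta\le4K^3\kappa_X/N. \tag{2}$$

## 3. Null Distribution of the Wasserstein F-test

### 3.1. *The pooled statistic*

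Our main result places no restriction on the dimension, the spectrum or the cell counts.

**THEOREM 1.** *There is a constant $C_p$, depending only on $p$, such that under $H_0$, almost surely,*
$$\sup_x\big|\mathbb P(\widehat F\le x\mid S)-G_S(x)\big|\le C_p\Delta. \tag{3}$$
*In particular, for every $\alpha\in(0,1)$, the test that rejects when $G_S(\widehat F)>1-\alpha$ has null rejection probability within $C_p\Delta$ of $\alpha$.*

*Remark 1.* (Dimension and sample size) By (2), the error is $O(1/N)$ when $p$, $K$ and $\kappa_X$ are bounded. This covers few individuals with many cells as well as many individuals with few cells. The reference law is computable from the data. It is accurate even when the sample eigenvalues and eigenvectors are inconsistent.

### 3.2. *The split statistic*

The next theorem keeps the sample splitting and the population eigenvalues of Auddy et al. (2024).

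**THEOREM 2.** *There is a constant $C_p$, depending only on $p$, such that under $H_0$,*
$$\sup_x\big|\mathbb P(\widehat F'\le x)-G_{\Sigma_0}(x)\big|\le C_p\Big(\Delta+\frac d{N'}\Big). \tag{4}$$

*Remark 2.* (The original statistic) Suppose that $m_i=m$ for all $i$ and $N'=N$. Write $b=\mathbb E\chi_m$. Then $\widehat F_*=(b^2/m)\widehat F'$, and (4) becomes
$$\sup_x\Big|\mathbb P(\widehat F_*\le x)-\mathbb P\Big\{\Big(1-\frac{b^2}m\Big)\sum_{k=1}^d\lambda_k(\Sigma_0)(\chi_p^2)_k\le x\Big\}\Big|\le C_p\frac{\kappa_X+d}N .$$
Thus $d/N$ replaces the width $dN^{-1/2}$ of the earlier bracket.

*Remark 3.* (Why the constants must change) The weights printed in Auddy et al. (2024) carry an extra factor $n$ relative to their Proposition 1. With it removed, they have $1/(2m)$ where Remark 2 has $1-b^2/m$. These agree to first order as $m\to\infty$, but the stated bound fails for bounded $m$.

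For example, take $d=p=1$, $\Sigma_0=1$ and $X_i=(-1)^i$, and let $n\to\infty$. If all $m_i=1$, the central limit theorem gives the limit $(1-2/\pi)\chi_1^2$ for $\widehat F_*$, rather than $\chi_1^2/2$. If $m_i$ alternates between 1 and 2, then $\widehat F_*$ diverges under $H_0$, because its summands have biases that vary with $X_i$.

### 3.3. *Sharpness*

**THEOREM 3.** *Let $p=1$, let $n$ be even, and let $X_i=(-1)^i$ and $m_i=m$, so that $\Delta=1/N$. There are absolute constants $c,\gamma_0>0$ for which the following hold under $H_0$.*

*(a) If $m=1$ and $\Sigma_0$ has rank one, the left side of (3) is at least $c/N$ for all large $N$.*

*(b) Let $d$ be even and $\Sigma_0=\operatorname{diag}(I_{d/2},2I_{d/2})$. If $N'=N\to\infty$ and $d/N\to\gamma\in(0,\gamma_0]$, the limit inferior of the left side of (4) is at least $c\gamma$.*

Hence the split construction is not uniformly valid when $d$ is proportional to $N$, whereas the pooled construction is.

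## 4. Discussion

Under a Gaussian null with a common covariance matrix, the dimension restriction in the Wasserstein F-test can be removed by using all cells twice and calibrating with the sample eigenvalues. The proof of Theorem 1 uses normality only through the invariance of the $N\times d$ data matrix under left multiplication by orthogonal matrices. It therefore applies to any almost surely nonzero data matrix with that invariance.

We make no claim for general non-Gaussian cells, or for covariance matrices that vary randomly between individuals under the null. Power, partial effects and the growth of $C_p$ with $p$ are not studied here.

## 5. Appendix - Proofs

### 5.1. *Notation and known inequalities*

Constants $C,c>0$ depend only on $p$. We write $\|\cdot\|_q$ for the $L^q$ norm and $\|\cdot\|$ for the operator norm. The upper bounds are trivial unless $\Delta$ is small, so we assume that $\Delta$ is below a constant depending on $p$. Then $N\ge1/\Delta$ is large. We rescale all $v_i$ by a common factor so that $\omega_1=1$; this leaves $\Delta$ unchanged.

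Split $x\in\mathbb R^N$ into blocks $x^{(i)}\in\mathbb R^{m_i}$, and put
$$w(x)=\sum_iv_i|x^{(i)}|/b_i,\qquad f(x)=|w(x)|^2 .$$
The function $f$ is even and homogeneous of degree two. If $Y$ is the $N\times d$ data matrix, then $F(U)=\sum_kf(Yu_k)$.

Let $g\sim N(0,I_N)$, $r_i=|g^{(i)}|$ and $\rho=N^{-1/2}|g|$. Then $g/\rho$ is uniform on the sphere of radius $N^{1/2}$ and is independent of $\rho$. Define
$$\xi_i=\tau_i^{-1/2}(r_i/b_i-1),\qquad a_i=\tau_i^{1/2}\Omega^{-1/2}v_i,\qquad W=\sum_ia_i\xi_i,\qquad \tilde W=W/\rho .$$
The $\xi_i$ are independent with mean zero and variance one. Also $\sum_ia_ia_i^\top=I_p$ and $|a_i|^2=\ell_i$.

Put $Q(x)=x^\top\Omega x$. Since $\sum_iv_i=0$, we have $f(g)=Q(W)$ and $f(g/\rho)=Q(\tilde W)$. Let $W_*$ denote either $W$ or $\tilde W$, and let $Z\sim N(0,I_p)$. Since $\mathbb E\rho^2=1$,
$$\mathbb EQ(W_*)=\mathbb EQ(Z). \tag{5}$$
We write $\Pi_l$ for projection onto Hermite polynomials of degree $l$ in $g$ when $W_*=W$, and onto spherical harmonics of degree $l$ when $W_*=\tilde W$.

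We use three published inequalities.

**(I)** If two distribution functions have characteristic functions $\varphi$ and $\psi$, then for every $T>0$ their Kolmogorov distance is at most
$$C\int_0^T|\varphi(t)-\psi(t)|\frac{dt}t+\frac CT\int_0^T|\psi(t)|\,dt .$$
This combines the smoothing and concentration inequalities in Petrov (1975, Chs. V and III).

**(II)** Let $E_1,\ldots,E_r$ be the spans of disjoint sets of columns of a Haar orthogonal matrix. Then $\mathbb E\prod_k|\phi_k(E_k)|\le\prod_k\|\phi_k(E_k)\|_2$ for measurable $\phi_k$ (Barthe et al., 2011, §3.2.1). Their result is stated for the special orthogonal group, under which the spans have the same law.

**(III)** Let $g_1,\ldots,g_r$ be jointly Gaussian standard normal vectors whose joint covariance matrix is at most $2I$. Then $\mathbb E\prod_k|\phi_k(g_k)|\le\prod_k\|\phi_k(g_k)\|_2$ (Chen et al., 2015, Theorem 1).

### 5.2. *A single direction*

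**LEMMA 1.** *We have $1/(2m_i)\le\tau_i\le1/m_i$ and $b_i^2\tau_i\ge1/4$, and $\mathbb Ee^{y\xi_i}\le e^{2y^2}$ for real $y$. For complex $z$ with $|z|\le(m_i/8)^{1/2}$, the function $K_i(z)=\log\mathbb Ee^{z\xi_i}$ is analytic and satisfies*
$$K_i(z)=z^2/2+\kappa_iz^3+O(|z|^4/m_i),\qquad|\kappa_i|\le Cm_i^{-1/2},\qquad|K_i'(z)|\le C|z| .$$

*Proof.* Drop the index $i$. Since $\mathbb Er^3=(m+1)b$, the Cauchy–Schwarz inequality gives $m^2\le(m+1)b^2$ and $b^2=\operatorname{cov}(r,r^2)^2\le2mb^2\tau$. These imply the bounds on $\tau$ and $b^2\tau$. Thus $\xi$ is a 2-Lipschitz function of $g$, and Gaussian concentration bounds its moment generating function.

We next exclude zeros of that function by the classical Green's identity argument. Integration by parts shows that $J(z)=e^{-z^2/4}\mathbb Ee^{zr}$ satisfies
$$J''=(z^2/4+m-1/2)J .$$
Both $J$ and $J'$ decay rapidly as $\operatorname{Re}z\to-\infty$ along horizontal lines. If $J(x_0+\mathrm iu)=0$, multiply by $\bar J$, integrate along such a line and take real parts:
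$$\int_{-\infty}^{x_0}\Big[|J'|^2+\{(x^2-u^2)/4+m-1/2\}|J|^2\Big]dx=0 .$$
This is impossible when $u^2\le2m$.

Hence $K$ is analytic on the disc of radius $R=(m/2)^{1/2}$, where $\operatorname{Re}K\le2R^2$. By Carathéodory's inequality, its $l$th Taylor coefficient has modulus at most $4R^{2-l}$. Summing the series for $|z|\le R/2$ finishes the proof. □

**LEMMA 2.** *Let $h:\mathbb R^p\to\mathbb C$ be even and locally Lipschitz, with $|h(x)|+|\nabla h(x)|\le(1+|x|)^6$ almost everywhere. Then*
$$|\mathbb Eh(W_*)-\mathbb Eh(Z)|\le C\Delta,\qquad\|\Pi_2h(W_*)\|_2\le C\Delta^{1/2}. \tag{6}$$
*For $h=e^{\mathrm i\theta Q}$ with $1\le\theta\le\Delta^{-2}$, both bounds hold with an additional factor $\theta^{-1/2}$.*

*Proof.* The variable $h(W_*)$ is invariant under orthogonal transformations within blocks, and so is $\Pi_2h(W_*)$. The real and imaginary parts of this projection are therefore multiples of variables $H_*$ of the following form. In the Gaussian case,
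$$H=\sum_i\beta_i(r_i^2-m_i),\qquad\sum_im_i\beta_i^2=1 .$$
In the spherical case, $\tilde H=H/\rho^2$, with the further constraint $\sum_im_i\beta_i=0$. Since $\mathbb EH^2=2$ and $\mathbb E\tilde H^2=2N/(N+2)$, it suffices for the second bound to control $\mathbb E\{H_*h(W_*)\}$ uniformly in $\beta$.

For $z=y+\mathrm iu\in\mathbb C^p$, put $M_*(z)=\mathbb Ee^{z^\top W_*}$ and $L_*(z)=\mathbb E(H_*e^{z^\top W_*})$. Fix $k=4p+10$.

*Step 1: decay of the transforms.* Let $V$ be $e^{y^\top W_*}$ or $H_*e^{y^\top W_*}$, multiplied by a monomial of degree at most two in $W_*$, with $|y|\le2$. We show by Malliavin-type integration by parts that
$$|\mathbb E(Ve^{\mathrm iu^\top W_*})|\le C\{(1+|u|)^{-k}+\Delta^k\}. \tag{7}$$
Below, "bounded moments" refers to finitely many orders determined by $p$.

Lemma 1 gives $\mathbb Ee^{y^\top W}\le e^{2|y|^2}$ for all real $y$. Jensen's inequality and $(\mathbb E\rho)^2\ge1/2$ then give $\mathbb Ee^{y^\top\tilde W}\le e^{4|y|^2}$. The Gaussian quadratic form $H$ has bounded moments, and so does $\rho^{-1}$ because $N$ is large. This proves (7) for $|u|\le1$.

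For $|u|>1$, set $e=u/|u|$ and
$$c_i=\tau_i^{1/2}a_i^\top e,\qquad D=\sum_ic_ir_i\frac{\partial}{\partial r_i},\qquad J=\sum_ic_i(r_i^2-m_i).$$
Then $\sum_im_ic_i^2\le1$ and $|c_i|\le(\ell_i/m_i)^{1/2}\le\Delta^{1/4}$. Integration by parts against the $\chi$ densities gives $\mathbb E(D\phi)=\mathbb E(J\phi)$. For $l\ge1$,
$$D^lW=\sum_ia_i(a_i^\top e)c_i^{l-1}\frac{r_i}{b_i},\qquad D^lH=2^l\sum_i\beta_ic_i^lr_i^2,\qquad D^lJ=2^l\sum_ic_i^{l+1}r_i^2,$$
and $|D^l\rho^2|\le(2\Delta^{1/4})^l\rho^2$.

We have $\sum_i|a_i||a_i^\top e|\le p^{1/2}$ and $\sum_im_i|\beta_ic_i|\le1$. By the Minkowski and Hölder inequalities, $W_*$, $V$, $J$ and their first $k+1$ derivatives under $D$ all have bounded moments.

Put $B=D(e^\top W_*)$. Observe that
$$D(e^\top W)=1+\sum_i(a_i^\top e)c_i\xi_i,\qquad|D\rho|\le\Delta^{1/4}\rho,$$
and that $N^{1/2}(\rho^{-1}-1)$ has bounded moments. In both cases, therefore, $\|B-1\|_{8k}\le C\Delta^{1/4}$.

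Choose a smooth cutoff $\eta$ equal to one on $[3/4,5/4]$ and supported in $(1/2,3/2)$. By the Markov and Cauchy–Schwarz inequalities, replacing $V$ by $V\eta(B)$ changes the expectation in (7) by at most $C\Delta^k$. For $\phi$ supported where $1/2\le B\le3/2$,
$$\mathbb E(\phi e^{\mathrm iu^\top W_*})=\frac1{\mathrm i|u|}\mathbb E\big[\{(J-D)(\phi/B)\}e^{\mathrm iu^\top W_*}\big].$$
Applying this identity $k$ times, starting from $\phi=V\eta(B)$, proves (7).

*Step 2: low frequencies, Gaussian case.* Let $|y|\le1$, $|u|\le\Delta^{-1/8}$ and $z_i=a_i^\top z$. Then $|z_i|m_i^{-1/2}\le2\Delta^{1/8}$, so Lemma 1 applies. Moreover,
$$\sum_i|z_i|^2=|z|^2,\qquad\sum_i|z_i|^4/m_i\le\Delta|z|^4 .$$
The odd polynomial $P(z)=\sum_i\kappa_iz_i^3$ thus satisfies $|P(z)|\le C\Delta^{1/2}|z|^3\le C$. Exponentiating $\sum_iK_i(z_i)$ gives
$$M(z)=e^{z^\top z/2}\big[1+P(z)+O\{\Delta(1+|z|)^6\}\big]. \tag{8}$$

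Integration by parts gives $L(z)=M(z)\sum_i\beta_iz_i\{\tau_i^{-1/2}+K_i'(z_i)\}$. The linear form $P_1(z)=\sum_i\beta_i\tau_i^{-1/2}z_i$ is bounded by $2^{1/2}|z|$, and $\sum_i|\beta_i||z_i|^2\le\Delta^{1/2}|z|^2$. Therefore
$$L(z)=e^{z^\top z/2}\big[P_1(z)+O\{\Delta^{1/2}(1+|z|)^4\}\big]. \tag{9}$$

*Step 3: low frequencies, spherical case.* Keep the same range of $z$, and let $\phi(s)$ be $\tilde M(sz)$ or $s^2\tilde L(sz)$. By independence, $\mathbb E\phi(\rho)$ equals $M(z)$ or $L(z)$, respectively.

By (7), $|\phi'|+|\phi''|\le C(1+|u|)^{2-k}$ on $[1/2,2]$. Also $2\mathbb E(1-\rho)=\mathbb E(\rho-1)^2\le2/N$. In a Taylor expansion about $s=1$, the event $\rho\notin[1/2,2]$ contributes at most $Ce^{-cN}$, by Cauchy–Schwarz. Since $|u|\le N$, we obtain
$$|\tilde M(z)-M(z)|+|\tilde L(z)-L(z)|\le CN^{-1}(1+|u|)^{2-k}. \tag{10}$$

*Step 4: inversion.* Let $\nu$ be the even part of one of the signed measures
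$$\mathbb P(W_*\in\cdot)-\mathbb P(Z\in\cdot),\qquad\mathbb E\{H_*1(W_*\in\cdot)\},$$
and set $\varepsilon=\Delta$ or $\varepsilon=\Delta^{1/2}$, respectively. Taking even parts removes $P$ and $P_1$. Use (8)–(10) for $|u|\le\Delta^{-1/8}$ and (7) otherwise. For $|y|\le1$ and all $u$, this gives
$$\Big|\int e^{z^\top x}\nu(dx)\Big|\le C\varepsilon(1+|u|)^{-p-2}+C\Delta^k .$$

Let $\zeta$ be the density of the convolution of $\nu$ with $N(0,\Delta^8I_p)$. Apply Fourier inversion to $e^{y^\top x}\zeta(x)$ and $e^{y^\top x}\nabla\zeta(x)$, and then take $y=x/|x|$:
$$|\zeta(x)|+|\nabla\zeta(x)|\le C\{\varepsilon+\Delta^{k-4(p+1)}\}e^{-|x|}\le C\varepsilon e^{-|x|}.$$
For the first class of functions $h$, the convolution changes $\int h\,d\nu$ by at most $C\Delta^4$. This proves (6).

For $h=e^{\mathrm i\theta Q}$, the change is at most $C\theta\Delta^4\le C\Delta\theta^{-1/2}$. Choose coordinates that diagonalize $\Omega$, and integrate by parts in $x_1$. Since $\omega_1=1$ and $\sup_x|\int_0^xe^{\mathrm i\theta s^2}ds|\le C\theta^{-1/2}$, we get $|\int h\zeta|\le C\varepsilon\theta^{-1/2}$. □

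### 5.3. *Independent directions*

Fix finitely many weights $\lambda_1\ge\lambda_2\ge\cdots\ge0$ with $\sum_k\lambda_k^2=1$. For $t>0$, put
$$\sigma_k=\min(1,t\lambda_k),\qquad|\sigma|^2=\sum_k\sigma_k^2\le t^2,\qquad h_k=e^{\mathrm it\lambda_kf}.$$
Let $\mu_k$ be the mean of $h_k$ under the law of $g$ or of $g/\rho$, according to the case considered, and let $h_k^\circ=h_k-\mu_k$.

The reference characteristic function is $\psi(t)=\prod_{k,s}(1-2\mathrm it\lambda_k\omega_s)^{-1/2}$. With $e_k=(1+4t^2\lambda_k^2)^{-1/4}\le e^{-0.4\sigma_k^2}$, we have
$$|\psi(t)|\le\mathcal E(t):=\prod_ke_k\le\min\{e^{-0.4|\sigma|^2},(1+4t^2)^{-1/4}\}.$$
The last term in (I) is thus at most $CT^{-1/2}$. Bounding the minimum by the geometric mean also gives
$$\int_0^\infty|\sigma|^2e^{0.1|\sigma|^2}\mathcal E(t)\frac{dt}t\le\int_0^\infty\frac{\min(t^2,4)}{(1+4t^2)^{1/8}}\frac{dt}t\le C. \tag{11}$$

**LEMMA 3.** *In both cases, for $0<t\le\Delta^{-2}$,*
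$$|\mu_k|\le e^{-0.3\sigma_k^2},\qquad\|h_k^\circ\|_2\le C\sigma_k,\qquad\|\Pi_2h_k\|_2\le C\Delta^{1/2}\sigma_k .$$
*Furthermore,*
$$\int_0^{\Delta^{-2}}\Big|\prod_k\mu_k-\psi(t)\Big|\frac{dt}t\le C\Delta. \tag{12}$$

*Proof.* Put $\theta=t\lambda_k$. If $0<\theta\le1$, apply Lemma 2 to constant multiples of $(e^{\mathrm i\theta Q}-1)/\theta$ and $(e^{\mathrm i\theta Q}-1-\mathrm i\theta Q)/\theta^2$, and use (5). If $\theta>1$, use the last assertion of Lemma 2. We obtain the bound on $\Pi_2h_k$ and
$$|\mu_k-\mathbb Ee^{\mathrm i\theta Q(Z)}|\le C\Delta\min(\theta^2,\theta^{-1/2})\le C\Delta\sigma_k^2e_k .$$
For small $\Delta$, this implies the bound on $\mu_k$. The bound on $h_k^\circ$ follows from $|h_k-1|\le\min(2,\theta f)$. Finally,
$$\Big|\prod_k\mu_k-\psi\Big|\le\mathcal E\Big\{\prod_k(1+C\Delta\sigma_k^2)-1\Big\}\le C\Delta|\sigma|^2e^{0.1|\sigma|^2}\mathcal E,$$
and (11) gives (12). □

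### 5.4. *Orthogonal directions*

Let $q_1,\ldots,q_N$ be the columns of a Haar orthogonal matrix, each multiplied by $N^{1/2}$. Suppose that $(q,q')$ is a pair on the same sphere, with orthogonally invariant joint law and $q^\top q'/N=x$. The Funk–Hecke formula states that
$$\mathbb E\{h(q)\overline{h(q')}\}=\sum_lP_l(x)\|\Pi_lh\|_2^2,\qquad P_l(x)=\mathbb E\{x+\mathrm i(1-x^2)^{1/2}\upsilon\}^l. \tag{13}$$
Here $P_l$ is the normalized Gegenbauer polynomial, and $\upsilon$ is a coordinate of a uniform unit vector in $\mathbb R^{N-1}$. In particular, $\mathbb E\upsilon^4=3/(N^2-1)$, and
$$P_2(x)\le x^2,\qquad|P_l(x)|\le\mathbb E\{x^2+(1-x^2)\upsilon^2\}^2\quad(l\ge4). \tag{14}$$

Harmonic analysis of averages over random subspheres appears in Klartag & Regev (2011), and Goldstein et al. (2017) used it to bound the variance of an average over a random basis. The next lemma combines this idea with (II) to treat products of every order.

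**LEMMA 4.** *Let $2\le r\le N$, and let $\phi_1,\ldots,\phi_r$ be bounded even functions with mean zero on the sphere. Then*
$$\Big|\mathbb E\prod_{k=1}^r\phi_k(q_k)\Big|\le\prod_{k=1}^r\Big\{\Big(\frac{2r}N\Big)^{1/2}\|\Pi_2\phi_k\|_2+\frac{7r}N\|\phi_k\|_2\Big\}.$$

*Proof.* Let $s=\lfloor N/r\rfloor\ge N/(2r)$. Place $q_1,\ldots,q_r$ in separate, disjoint sets of $s$ columns, with spans $E_1,\ldots,E_r$. Haar measure is invariant under orthogonal transformations within each set. Given the spans, the $q_k$ are therefore independent and uniform on their respective subspheres. By (II), the left side is at most $\prod_k\|\mathbb E\{\phi_k(q_k)\mid E_k\}\|_2$.

The square of the $k$th factor is $\mathbb E\{\phi_k(q)\overline{\phi_k(q')}\}$, where $q$ and $q'$ are conditionally independent and uniform on the subsphere in $E_k$. Their cosine $x$ satisfies $\mathbb Ex^2=1/s$ and $\mathbb Ex^4\le3/s^2$. Only even degrees $l\ge2$ occur in (13). By (14), the square is at most
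$$s^{-1}\|\Pi_2\phi_k\|_2^2+(2\mathbb Ex^4+2\mathbb E\upsilon^4)\|\phi_k\|_2^2\le s^{-1}\|\Pi_2\phi_k\|_2^2+12s^{-2}\|\phi_k\|_2^2 .$$
Taking square roots gives the result. □

**LEMMA 5.** *With $N$ weights $\lambda_k$ as in §5.3, $|\mathbb E\prod_{k=1}^Nh_k(q_k)|\le Ce^{-c|\sigma|^2}$ for all $t>0$.*

*Proof.* Let $\theta_1\ge\theta_2\ge0$. Write $\Theta_\alpha$ for the value of $\theta_1f(q_1)+\theta_2f(q_2)$ after $(q_1,q_2)$ is rotated through angle $\alpha$ in its plane. The process $\Theta_\alpha$ is stationary in $\alpha$.

Since $b_i^2\tau_i\ge1/4$ and $\omega_1=1$, the map $w$ is 2-Lipschitz. Hence $|\nabla f|\le4|w|$ almost everywhere. Conditioning on $q_1$ gives $\|q_2^\top\nabla f(q_1)\|_4\le C$. Integrating the derivative along the rotation yields
$$\|\Theta_\alpha-\Theta_0\|_4\le C\alpha\theta_1\qquad(\alpha>0). \tag{15}$$

In the other direction, (13) gives
$$\tfrac12\|\Theta_{\pi/4}-\Theta_0\|_2^2=\sum_{l\ \mathrm{even}}\|\Pi_lf\|_2^2\big\{\theta_1^2+\theta_2^2+2\theta_1\theta_2P_l(0)-(\theta_1+\theta_2)^2P_l(2^{-1/2})\big\}.$$
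Each summand is nonnegative, being the same squared norm with $\Pi_lf$ in place of $f$. For $l\ge4$ and large $N$, (14) shows that the expression in braces is at least $\theta_1^2/3$. Lemma 2, applied to $Q$ and $Q^2$, gives
$$\sum_{l\ge4}\|\Pi_lf\|_2^2=\operatorname{var}\{f(q_1)\}-\|\Pi_2f\|_2^2\ge2-C\Delta\ge1 .$$
Thus $\|\Theta_{\pi/4}-\Theta_0\|_2\ge c\theta_1$. For $\alpha=\pi/(4L)$ with $L$ a positive integer, stationarity and the triangle inequality give $\|\Theta_\alpha-\Theta_0\|_2\ge c\theta_1/L$.

Now use (15) and $|e^{\mathrm ix}-1|^2\ge x^2-x^4/12$. Taking $L=\lceil C_0\max(1,\theta_1)\rceil$ with $C_0$ large, we obtain
$$\|e^{\mathrm i\Theta_\alpha}-e^{\mathrm i\Theta_0}\|_2^2\ge c\min(1,\theta_1^2).$$
Both exponentials have the same conditional mean $\Psi$ given the plane, so the left side is at most $4(1-\|\Psi\|_2^2)$. Hence $\|\Psi\|_2\le\exp\{-c\min(1,\theta_1^2)\}$.

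Apply this to each pair $(q_{2j-1},q_{2j})$ with weights $(t\lambda_{2j-1},t\lambda_{2j})$. The pairs are independent given their planes and, if $N$ is odd, the last column. The result follows from (II) and $\sum_{j\le N/2}\sigma_{2j-1}^2\ge(|\sigma|^2-1)/2$. □

### 5.5. *Proofs of the theorems*

*Proof of Theorem 1.* The vectors $Y\widehat u_k$ are orthogonal with squared lengths $N\lambda_k(S)$, and at most $N$ of them are nonzero. Multiplying $Y$ on the left by an independent Haar matrix preserves its law and leaves $S$ unchanged. Given $S$, therefore, $\widehat F$ has the law of $\sum_{k=1}^N\lambda_kf(q_k)$, where the $\lambda_k$ are the nonzero eigenvalues of $S$, padded with zeros.

Rescale so that $\sum_k\lambda_k^2=1$, and put $\varphi(t)=\mathbb E\prod_kh_k(q_k)$. By (I) with $T=\Delta^{-2}$ and by (12), it remains to prove that
$$\int_0^{\Delta^{-2}}\Big|\varphi(t)-\prod_k\mu_k\Big|\frac{dt}t\le C\Delta. \tag{16}$$

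Expand $\prod_k\{\mu_k+h_k^\circ(q_k)\}$. Terms with exactly one centred factor have mean zero. In a term with $r\ge2$ centred factors, the remaining factors have product at most $e^{0.3r-0.3|\sigma|^2}$ in modulus. The $r$th elementary symmetric polynomial in the $\sigma_k$ is at most $(\sum_k\sigma_k)^r/r!$.

Put $y=N^{-1/2}\sum_k\sigma_k\le|\sigma|$. Lemmas 3 and 4, exchangeability of the columns, and $r^r\le e^rr!$ give
$$\begin{aligned}\Big|\varphi-\prod_k\mu_k\Big|&\le e^{-0.3|\sigma|^2}\sum_{r=2}^N\frac1{r!}\big[Cy\{(\Delta r)^{1/2}+rN^{-1/2}\}\big]^r\\&\le e^{-0.3|\sigma|^2}\sum_{r=2}^N\Big\{\frac{(C_1y\Delta^{1/2})^r}{(r!)^{1/2}}+(C_1yN^{-1/2})^r\Big\}.\end{aligned}$$

Suppose first that $|\sigma|^2\le N/(4C_1^2)$. The geometric series then has ratio at most $1/2$. For the other series, Cauchy–Schwarz gives $\sum_{r\ge2}x^r/(r!)^{1/2}\le2^{1/2}x^2e^{x^2}$. Using $C_1^2\Delta\le0.1$, $1/N\le\Delta$ and $|\sigma|^2\ge k\sigma_k^2$, we find that
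$$\Big|\varphi-\prod_k\mu_k\Big|\le C\Delta y^2e^{-0.2|\sigma|^2}\le\frac{C\Delta}N\Big(\sum_{k=1}^N\sigma_ke^{-0.1k\sigma_k^2}\Big)^2. \tag{17}$$
Splitting the integral at $t\lambda_k=1$ and using $\Delta^{-2}\le N^2$ gives
$$\int_0^{\Delta^{-2}}\sigma_k^2e^{-0.2k\sigma_k^2}\frac{dt}t\le\frac Ck+2e^{-0.2k}\log N .$$
By Minkowski's inequality in $L^2(dt/t)$, the integral of the right side of (17) is at most
$$C\Delta N^{-1}\{N^{1/2}+(\log N)^{1/2}\}^2\le C\Delta .$$

If instead $|\sigma|^2>N/(4C_1^2)$, then $t\ge1$, and Lemmas 3 and 5 bound both $|\prod_k\mu_k|$ and $|\varphi|$ by $Ce^{-cN}$. This range contributes at most $Ce^{-cN}\log N\le C\Delta$, which proves (16) and hence (3). The assertion about the level follows because $G_S$ is continuous. □

*Proof of Theorem 2.* Condition on $S'$ and put $A=\widehat U'^\top\Sigma_0\widehat U'$, so that $G_A=G_{\Sigma_0}$. Discard indices with $A_{kk}=0$, which contribute nothing. Define
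$$\Lambda=\operatorname{diag}(A),\qquad R=\Lambda^{-1/2}A\Lambda^{-1/2},\qquad\epsilon=\|R-I\| .$$
We first prove that
$$\sup_x|\mathbb P(\widehat F'\le x\mid S')-G_A(x)|\le C(\Delta+\epsilon^2). \tag{18}$$
We may assume that $\epsilon$ is below a small constant. Order and rescale $\lambda_k=A_{kk}$ as in §5.3. Then $\widehat F'=\sum_k\lambda_kf(g_k)$, where the $g_k$ are jointly Gaussian with $\operatorname{cov}(g_k,g_l)=R_{kl}I_N$.

*Step 1: comparison with $G_\Lambda$.* If $\epsilon=0$, the $g_k$ are independent and (19) below follows from (I) and (12). Otherwise, $R'=I+(R-I)/\epsilon$ is a correlation matrix with $R'\preceq2I$. We may write
$$g_k=\epsilon^{1/2}g_k'+(1-\epsilon)^{1/2}g_k'',$$
where the $g'_k$ have correlation matrix $R'$, and the $g_k''$ are further independent standard normal vectors.

Let $\phi_k=\mathbb E\{h_k^\circ(g_k)\mid g_k'\}$. Since $h_k$ is even, Mehler's formula and Lemma 3 give, for $t\le\Delta^{-2}$,
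$$\|\phi_k\|_2^2\le\epsilon^2\|\Pi_2h_k\|_2^2+\epsilon^4\|h_k^\circ\|_2^2\le\eta^2\sigma_k^2,\qquad\eta^2=C\epsilon^2(\Delta+\epsilon^2).$$

Consider the polynomial $\mathcal P(z)=\mathbb E\prod_k(\mu_k+z\phi_k)$. Its value at one is the conditional characteristic function of $\widehat F'$, while $\mathcal P(0)=\prod_k\mu_k$ and $\mathcal P'(0)=0$. By (III) and $|\mu_k|^2\le1-0.4\sigma_k^2$,
$$|\mathcal P(z)|\le\prod_k(|\mu_k|^2+|z|^2\eta^2\sigma_k^2)^{1/2}\le\exp\{(|z|^2\eta^2-0.4)|\sigma|^2/2\}.$$
This is at most $e^{1/2}$ on the disc $|z|^2\le(0.4+|\sigma|^{-2})/\eta^2$, which contains $z=1$. The Schwarz lemma for a double zero yields
$$|\mathcal P(1)-\mathcal P(0)|\le C\eta^2\min(1,t^2).$$
Together with (I) and (12), this shows that for $1\le T\le\Delta^{-2}$,
$$\sup_x|\mathbb P(\widehat F'\le x\mid S')-G_\Lambda(x)|\le C\{\Delta+\epsilon^2(\Delta+\epsilon^2)(1+\log T)+T^{-1/2}\}. \tag{19}$$
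For $T=(\Delta+\epsilon^2)^{-2}$, the right side is at most $C(\Delta+\epsilon^2)$.

*Step 2: comparison of $G_\Lambda$ with $G_A$.* The characteristic function of $G_A$ is $\psi_A=\psi\prod_s\det(I-B_s)^{-1/2}$, with the branch fixed by continuity in $t$, where
$$B_s=\operatorname{diag}\Big(\frac{2\mathrm it\omega_s\lambda_k}{1-2\mathrm it\omega_s\lambda_k}\Big)(R-I).$$
We have $\operatorname{trace}B_s=0$, $\|B_s\|\le\epsilon\le1/2$ and $\|B_s\|_{\mathrm F}^2\le4\epsilon^2|\sigma|^2$. The power series for the logarithm gives $|\log\det(I-B_s)|\le\|B_s\|_{\mathrm F}^2$. For small $\epsilon$, therefore,
$$|\psi_A-\psi|\le C\epsilon^2|\sigma|^2e^{0.1|\sigma|^2}\mathcal E .$$
By (11) and (I) with $T\to\infty$, $\sup_x|G_A(x)-G_\Lambda(x)|\le C\epsilon^2$. This proves (18).

*Step 3: the size of $\epsilon$.* We may assume that $d\le N'$. Write $S'=\Sigma_0^{1/2}\mathcal W\Sigma_0^{1/2}$, where $N'\mathcal W$ is standard Wishart, and put $\delta=\|\mathcal W-I\|$. With probability at least $1-2e^{-x^2/2}$, all eigenvalues of $\mathcal W^{1/2}$ lie within $(d^{1/2}+x)/N'^{1/2}$ of one (Davidson & Szarek, 2001, Theorem II.13). Hence $\mathbb E\delta^2\le Cd/N'$.

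Let $\widehat\Lambda=\widehat U'^\top S'\widehat U'$, which is diagonal. If $\delta\le1/2$, then before rescaling,
$$(1+\delta)^{-1}\widehat\Lambda\preceq A\preceq(1-\delta)^{-1}\widehat\Lambda .$$
Taking diagonals gives the same bounds for $\Lambda$, so $\epsilon\le2\delta/(1-\delta)\le4\delta$. In all cases, $\min(1,\epsilon^2)\le16\delta^2$. The left side of (18) is at most one, so averaging over $S'$ proves (4). □

*Proof of Theorem 3.* (a) Since $S$ has rank one, the left side of (3) is the Kolmogorov distance between $\tilde W^2$ and $Z^2$. The half-normal law has excess kurtosis $\kappa=8(\pi-3)/(\pi-2)^2<1$. Hence
$$\mathbb E\tilde W^4=\frac{\mathbb EW^4}{\mathbb E\rho^4}=\frac{3+\kappa/N}{1+2/N}\le3-\frac5{N+2}.$$
For $R\ge1$, Lemma 2 shows that the means of $(x^4-R^4)_+$ under $\tilde W$ and $Z$ differ by at most $C/(R^2N)$. For a large absolute constant $R$, it follows that
$$|\mathbb E\min(\tilde W^4,R^4)-\mathbb E\min(Z^4,R^4)|\ge1/N .$$
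The left side is at most $R^4$ times the Kolmogorov distance, which proves (a).

(b) Use the notation of the preceding proof, without rescaling $A$. For small $\gamma$, with probability tending to one, $\epsilon\le12\gamma^{1/2}$ and $\|S'\|\le3$. Taking $T=\gamma^{-4}$ in (19), the conditional law of $\widehat F'$ is then within $C\gamma^2\log(1/\gamma)+o(1)$ of $G_\Lambda$.

The laws $G_\Lambda$ and $G_{\Sigma_0}$ have the same mean, and the ratio of their variances is $1-\|A-\Lambda\|_{\mathrm F}^2/(5d/2)$. The entries of $\widehat\Lambda A-A\widehat\Lambda$ are $(\widehat\Lambda_{kk}-\widehat\Lambda_{ll})A_{kl}$. On the same event, therefore,
$$9\|A-\Lambda\|_{\mathrm F}^2\ge\|S'\Sigma_0-\Sigma_0S'\|_{\mathrm F}^2=2\|S_{12}'\|_{\mathrm F}^2=\{1+o_p(1)\}d^2/N,$$
where $S'_{12}$ is the off-diagonal block. For the last equality, condition on the first $d/2$ coordinates of the cells. Then $\|S'_{12}\|_{\mathrm F}^2$ is a sum of $d/2$ independent, identically distributed positive Gaussian quadratic forms. Its mean is $d\operatorname{trace}(S_{11}')/N$, and its relative variance is at most $4/d$.

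The variance ratio is thus at most $1-\gamma/25$ with probability tending to one. All eigenvalues of $\Lambda$ and $\Sigma_0$ lie in $[1,2]$, so by the Berry–Esseen theorem both laws are within $Cd^{-1/2}$ of their matching normal laws. Let $x$ be one standard deviation above the mean of $G_{\Sigma_0}$, and let $\Phi$ be the standard normal distribution function. Averaging over $S'$ gives
$$\liminf\{\mathbb P(\widehat F'\le x)-G_{\Sigma_0}(x)\}\ge\Phi\{(1-\gamma/25)^{-1/2}\}-\Phi(1)-C\gamma^2\log(1/\gamma).$$
The right side is at least $c\gamma$ when $\gamma_0$ is small enough. □
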